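# One Step, Misspecified: Approximation Ratios for Score Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent guarantee for Score Identity Distillation (SiD) certifies a student whose objective is small. It does not say that minimizing the objective finds an accurate student when the class contains one. We determine how far it can be strengthened in this direction.

We study population objectives that compare student and teacher scores at $k$ non-adaptively noised copies of one generated sample. The loss may be any nonnegative, continuous, translation-invariant function of polynomial growth that vanishes on agreement. In dimension $d$ with noise range $[t_0,T]$, the optimal approximation ratio in squared Hellinger distance is $\Theta(1+d\log(T/t_0)/k)$. This holds when teacher error and terminal mismatch enter with constant coefficients and $Cd^2\le T/t_0\le\exp(e^d/C)$. A clipped SiD objective attains the ratio.

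For an exact teacher and losses monotone in the score discrepancies, we prove a lower bound of order $d^{2/3}/(k\log d)$. For any prescribed law of the noise level, we construct two distributions at total-variation distance at least $0.9$ whose exact scores nearly coincide outside an event of probability $O(d^{-2/3}\log d)$.

## 1 Introduction

Score distillation trains a one-step generator by comparing the scores of its noised outputs with those of a diffusion teacher (Zhou et al., 2024; Luo et al., 2024). Anonymous (2026) bounds the total-variation error of the noised student by the square roots of the SiD objective, the teacher and surrogate errors, and the terminal mismatches. The constants do not depend on the dimension. That work leaves open how small the objective can be made within a given student class.

One would hope that a class containing a student close to the data suffices. For SiD it does not. Take data $\delta_0$ and an exact teacher. The student $(1-\eta)\delta_0+\eta\delta_x$ has error at most $\eta$, but its objective diverges as $|x|\to\infty$. Clipping repairs this example, and many other robust losses and noise weightings are available. We therefore ask:

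*Over all such choices of loss, how much worse than the best student in its class can the minimizer of a score-distillation objective be?*

Write $\Lambda=\log(T/t_0)$. We consider the non-adaptive $k$-point objectives of Assumption 3.1, over a sufficiently long noise range. Each of them can rank a student with total-variation error $0.9$ at least as well as one with error $O(k/(\epsilon d\Lambda))$, although the teacher error is at most $\epsilon$ (Theorem 3.3). Clipping the SiD loss at each noise level, and again along a shared noising path, gives a matching guarantee for constant $\epsilon$ (Theorem 3.6).

This lower bound uses the teacher's error. For an exact teacher one might expect $\sqrt d$ to replace $d$, as it does for the query complexity of sampling (Chen et al., 2026; Wang & Zhang, 2026). We show that it does not. Exact scores of very different distributions can nearly agree except with probability $O(d^{-2/3}\log d)$, averaged over a prescribed law of the noise level (Theorem 3.7). Hence every monotone $k$-point objective has ratio $\Omega(d^{2/3}/(k\log d))$ on exact teachers (Corollary 3.8).

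### 1.1 Related Work

**Distillation of diffusion models.** SiD uses a squared score discrepancy (Zhou et al., 2024). Score Implicit Matching allows other distances, including a pseudo-Huber loss (Luo et al., 2024). With exact surrogates, both population objectives are monotone one-point objectives. Theorem 3.6 of Anonymous (2026) bounds distributional error by the objective. An approximation ratio also needs control in the opposite direction.

**Misspecification.** The closest analogue is due to Rohatgi et al. (2025), whose formulation we borrow. They prove that next-token objectives have ratio $\Omega(H)$ at horizon $H$, and they trade computation for smaller ratios. Their sequential constructions do not directly apply to Gaussian noising, which reveals all coordinates gradually and simultaneously.

**Query complexity of diffusion sampling.** Xun & Price (2026) prove an $\widetilde\Omega(\sqrt d)$ lower bound from the critical window of a random code. Chen et al. (2026) and Wang & Zhang (2026) match it for sufficiently accurate scores, and show that constant score error can force order $d$ queries. Their construction mixes codebooks of all sizes and hides words of small likelihood ratio. Appendix A uses a Poisson version of it that gains the factor $\Lambda$.

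Query bounds do not by themselves constrain a population objective, which averages over infinitely many queries and can weight rare disagreements heavily. We handle this by changing the Poisson intensity. Theorem 3.7 needs a different construction, since the critical window of one code gives only $d^{-1/2}$.

**Classical tools.** That construction combines concatenated codes (Forney, 1966), the idea of threshold secret sharing (Shamir, 1979), and soft covering (Han & Verdú, 1993). Our upper bound uses a stopping argument in the spirit of Kabanov et al. (1986).

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $C,c>0$ for absolute constants. All data and student laws have finite second moments. The squared Hellinger distance $H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$ satisfies
$$\tfrac12\mathrm{TV}^2\le H^2\le\min\{\mathrm{TV},\tfrac12\mathrm{KL}\}.$$

### 2.2 Diffusion Models

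We use the Brownian schedule $X_t=X_0+W_t$ on $0<t_0\le t\le T$. If $X_0\sim R$, then $X_t$ has law $R_t$ and score
$$s_t^R(y)=\frac{\mathbb E[X_0\mid X_t=y]-y}{t}.\tag{2.1}$$
The terminal mismatch is $\kappa_T(R)=\mathrm{KL}(R_T\|\mathcal N(0,TI))$. Convexity of KL and the triangle inequality for $H$ give
$$\kappa_T(R)\le\frac{\mathbb E_R|X_0|^2}{2T},\qquad H^2(Q_T,P_T)\le\kappa_T(Q)+\kappa_T(P).\tag{2.2}$$

### 2.3 Score Identity Distillation

Let $P$ be the data law and $s^\phi$ the teacher. We identify a student with its output law $Q$, and write $s^\psi$ for the surrogate of its score. The teacher and surrogate errors are
$$\epsilon_1=\int_{t_0}^T\mathbb E_{P_t}|s_t^\phi-s_t^P|^2\,dt,\qquad\epsilon_3=\int_{t_0}^T\mathbb E_{Q_t}|s_t^\psi-s_t^Q|^2\,dt.$$
With an exact surrogate, the SiD objective equals $\int_{t_0}^T\mathbb E_{Q_t}|s_t^Q-s_t^\phi|^2dt$ for every value of its fusion parameter. All our lower bounds use exact surrogates.

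## 3 Main Results

Section 3.1 defines the objectives and their approximation ratio. Sections 3.2 and 3.3 give matching lower and upper bounds. Section 3.4 treats exact teachers.

### 3.1 Assumptions

**Assumption 3.1** ($k$-point objective). Draw $X_0\sim Q$. Independently, draw $(t_i,\xi_i)_{i\le k}$ from a fixed law with $t_i\in[t_0,T]$, such that each $\xi_i$ is standard Gaussian given $\mathbf t=(t_i)_i$. The noises may be dependent. With $Y_i=X_0+\sqrt{t_i}\,\xi_i$, the objective is
$$\mathcal L(Q)=\mathbb E\,\ell\Big(\big(t_i,\xi_i,s^\psi_{t_i}(Y_i),s^\phi_{t_i}(Y_i)\big)_{i\le k}\Big).$$
The loss $\ell$ is measurable, nonnegative, continuous in the scores, and bounded by a polynomial in the norms of its arguments. It vanishes when the two scores agree at all $k$ points.

The loss does not receive $X_0$ itself, which makes it translation invariant. It can still use denoising residuals, since these are functions of its arguments.

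**Assumption 3.2** (Monotonicity, needed only in Corollary 3.8). The loss has the form $\rho(\mathbf t,\delta_1,\dots,\delta_k)$, where $\delta_i=|s^\psi_{t_i}(Y_i)-s^\phi_{t_i}(Y_i)|$ and $\rho$ is nondecreasing in each $\delta_i$.

**Approximation ratio.** Let $A,B\ge1$. An objective has *ratio $B$ with coefficient $A$* if, for every data law, teacher, and finite class $\mathcal Q$ with exact surrogates, every minimizer $\widehat Q\in\mathcal Q$ satisfies
$$H^2(\widehat Q_{t_0},P_{t_0})\le B\min_{Q\in\mathcal Q}H^2(Q_{t_0},P_{t_0})+A\big(\epsilon_1+H^2(\widehat Q_T,P_T)\big)+\tfrac1{10}.\tag{3.1}$$
The additive constant strengthens the lower bounds. Our upper bound replaces it by $C\Lambda e^{-d}$.

### 3.2 A Lower Bound for Every $k$-Point Objective

**Theorem 3.3** (Ranking failure). There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,1)$, and suppose that
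$$T/t_0\ge(C_0d/\epsilon)^2,\qquad\eta:=\frac{C_0k}{\epsilon d\Lambda}\le1.$$
For every objective satisfying Assumption 3.1, there are a data law $P$, a teacher with $\epsilon_1\le\epsilon$, and two students such that
$$\mathrm{TV}(Q^{\rm good},P)\le\eta,\qquad\mathrm{TV}(Q^{\rm bad}_{t_0},P_{t_0})\ge0.9,\qquad\mathcal L(Q^{\rm bad})\le\mathcal L(Q^{\rm good}).$$
Moreover, $\kappa_T(P)\le\epsilon$ and $\kappa_T(Q^{\rm bad})\le\epsilon$.

**Corollary 3.4.** If an objective satisfying Assumption 3.1 has ratio $B$ with coefficient $A$, and $T/t_0\ge CA^2d^2$, then $AB\ge c\,d\Lambda/k$.

Appendix A proves both statements.

**Explanation of Theorem 3.3.** The bad student disagrees with the teacher only on a rare event. The good student has a small outlying component on which the same disagreements occur far more often. Any loss that penalizes the first student must therefore penalize the second.

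The outlier may be very distant. Thus $\mathrm{TV}(Q_T^{\rm good},P_T)\le\eta$, but $\kappa_T(Q^{\rm good})$ need not be small. Our upper bound does not require it to be.

### 3.3 A Matching Guarantee by Clipping Along the Path

Fix $\tau\ge64d$ and put $b=\max\{1,\tau\Lambda/k\}$. Draw $t_1,\dots,t_k$ independently with density $1/(\Lambda t)$. Evaluate a single noising path, started from $X_0\sim Q$, at these times. Define
$$\mathcal L^{\rm clip}(Q)=\mathbb E\min\Big\{b,\ \frac\Lambda k\sum_{i=1}^k\min\big\{\tau,\ t_i|s^\psi_{t_i}(X_{t_i})-s^\phi_{t_i}(X_{t_i})|^2\big\}\Big\}.\tag{3.2}$$
This objective satisfies Assumptions 3.1 and 3.2.

**Lemma 3.5** (Two-sided comparison). For every data law, student, teacher, and surrogate,
$$H^2(Q_{t_0},P_{t_0})\le36\mathcal L^{\rm clip}(Q)+12(\epsilon_1+\epsilon_3)+8H^2(Q_T,P_T)+256\Lambda e^{-\tau/64},\tag{3.3}$$
$$\mathcal L^{\rm clip}(Q)\le80b\,H^2(Q_{t_0},P_{t_0})+9\epsilon_1+3\epsilon_3.\tag{3.4}$$

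Appendix B proves the lemma. Applying (3.3) to the selected student and (3.4) to each competitor gives the guarantee.

**Theorem 3.6** (Oracle inequality). Suppose every student in $\mathcal Q$ has a surrogate with error at most $\epsilon_3$. If $\widehat Q\in\mathcal Q$ minimizes (3.2) to within $\epsilon_{\rm opt}$, then
$$H^2(\widehat Q_{t_0},P_{t_0})\le C\Big(1+\frac{\tau\Lambda}k\Big)\inf_{Q\in\mathcal Q}H^2(Q_{t_0},P_{t_0})+C\Big(\epsilon_1+\epsilon_3+\epsilon_{\rm opt}+H^2(\widehat Q_T,P_T)+\Lambda e^{-\tau/64}\Big).$$

Take $\tau=64d$, and let $A$ be a sufficiently large absolute constant. For $Cd^2\le T/t_0\le\exp(e^d/C)$, Corollary 3.4 and Theorem 3.6 show that the optimal ratio among $k$-point objectives is $\Theta(1+d\Lambda/k)$.

### 3.4 Beyond the Critical Window: Exact Teachers

An exact teacher cannot conceal any part of the score. Disagreement can nevertheless be rare. We normalize $t_0=1$ in the next statement.

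**Theorem 3.7** (Distant laws with nearly identical scores). For all sufficiently large $d$ and every probability measure $\omega$ on $[1,\infty)$, there are finitely supported laws $P,Q$ on $[-1,1]^d$ with $\mathrm{TV}(P_1,Q_1)\ge0.9$ and
$$\int Q_t\big\{y:\ t\,|s^P_t(y)-s^Q_t(y)|>d^{-2}\big\}\,\omega(dt)\le\frac{C\log d}{d^{2/3}}.\tag{3.5}$$

**Corollary 3.8** (Ranking failure with an exact teacher). Let $d$ be sufficiently large, $T\ge dt_0$, and $\eta:=Ckd^{-2/3}\log d\le1$. For every objective satisfying Assumptions 3.1 and 3.2, there are finitely supported $P,Q^{\rm good},Q^{\rm bad}$ such that, with $s^\phi=s^P$,
$$\mathrm{TV}(Q^{\rm good}_{t_0},P_{t_0})\le\eta,\qquad\mathrm{TV}(Q^{\rm bad}_{t_0},P_{t_0})\ge0.9,\qquad\mathcal L(Q^{\rm bad})\le\mathcal L(Q^{\rm good}).$$
Both $\kappa_T(P)$ and $\kappa_T(Q^{\rm bad})$ are at most $dt_0/(2T)$. In particular, if $T\ge10Adt_0$, then (3.1) restricted to exact teachers requires $B\ge c\,d^{2/3}/(k\log d)$.

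Appendix C proves both statements. A monotone objective with constant ratio thus needs $k=\widetilde\Omega(d^{2/3})$. This is polynomially more than the $\widetilde O(\sqrt d)$ adaptive queries that suffice to draw a sample from the same teacher (Chen et al., 2026).

**Explanation of Theorem 3.7.** Split the coordinates into $n$ blocks of length $m$, and hide one bit in a random code on each block. The bits become readable within a common noise window of width about $m^{-1/2}$. Each individual bit, however, passes from unknown to known in time about $1/m$. For $n\approx\sqrt m$ the bits therefore arrive essentially one at a time.

We make $P$ and $Q$ differ in a secret shared among the bits. Their scores then differ only while the number of known bits is near the threshold for recovering the secret. This lasts for time about $1/m\approx d^{-2/3}$.

## 4 Conclusions and Discussions

The dimension-free guarantee for SiD can be turned into a comparison with the best student in the class. Among $k$-point objectives with constant coefficients, over the noise ranges stated above, the price is of order $1+d\log(T/t_0)/k$. For monotone losses, a price of order $d^{2/3}/(k\log d)$ persists with an exact teacher.

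We do not determine the optimal ratio for exact teachers: at $k=1$ our bounds leave the exponent between $2/3$ and $1$. The lower bounds also do not cover adaptive evaluation points or losses that compare several generated samples. Finally, the results concern population objectives, and the examples are not claimed to have small networks.

## References

Anonymous. One step, provably: Distributional guarantees for score distillation. Submission to ICLR 2027, 2026.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39, 1993.

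Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Relat. Fields*, 71, 1986.

W. Luo, Z. Huang, Z. Geng, J. Z. Kolter, and G.-J. Qi. One-step diffusion distillation through score implicit matching. *NeurIPS*, 2024.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

A. Shamir. How to share a secret. *Commun. ACM*, 22, 1979.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

M. Zhou, H. Zheng, Z. Wang, M. Yin, and H. Huang. Score identity distillation: Exponentially fast distillation of pretrained diffusion models for one-step generation. *ICML*, 2024.

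## A Proofs for the General Lower Bound

### A.1 Proof of Theorem 3.3

Take $C_0=48\cdot10^6$ and set
$$v=\sqrt{t_0T},\qquad L=d\Lambda/8,\qquad\theta=10^{-6}\epsilon,\qquad a=1/20,\qquad M=L\theta/k.$$
Then $\eta M=6$. Hence $M\ge6$, $L\theta\ge6$, and $L\ge6\cdot10^6$. Also $\Lambda\ge1$. The bad student is $G=\mathcal N(0,vI)$.

**Step 1: random atoms.** Let $g_t$ and $\varphi_t$ be the densities of $G_t$ and $\mathcal N(0,tI)$. Let $\Pi$ be a Poisson process on $\mathbb R^d\times[0,L]$ with finite intensity $\nu(dx,dr)=G(dx)\,e^r\,dr/L$. For an atom $(x,r)$ and a point $(t,y)$, define
$$\iota=\log\frac{\varphi_t(y-x)}{g_t(y)},\qquad w=e^{\iota-r},\qquad\zeta=\nabla_y\iota=\frac1t\Big(x-\frac{v}{v+t}y\Big).$$
The measure $e^\iota G(dx)$ is the Gaussian posterior given $y$; denote its expectation by $\mathbb E_y$. Under it, $\zeta$ is centered with covariance at most $I/t$. Changing variables from $r$ to $w$ gives, for $f_1,f_2\ge0$,
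$$\int f_1(w)f_2(\zeta)\,d\nu\le\frac{\mathbb E_yf_2(\zeta)}{L}\int_0^\infty f_1(w)\frac{dw}{w^2}.\tag{A.1}$$
When $x\sim G$ and $y=x+\sqrt t\,\xi$, we have
$$\iota=\frac d2\log\Big(1+\frac vt\Big)+\frac12\Big(\frac{|y|^2}{v+t}-|\xi|^2\Big).$$
This variable has variance $dv/(v+t)\le d$. At $t=t_0$ its mean is at least $2L$.

**Step 2: the data and the teacher.** Put $\mu=\sum_\Pi e^{-r}\delta_x$, $Z=a+\mu(\mathbb R^d)$, and $P=(aG+\mu)/Z$. With $F=a+\sum_\Pi w$ and $V=\sum_\Pi w\zeta$,
$$p_t=g_tF/Z,\qquad s^P=s^G+V/F.$$
For any finite configuration $\Pi$, define the field $s^\Pi=s^G+\widetilde V/\widetilde F$, where
$$\widetilde F=a+\int w\mathbf 1_{w\le\theta}\,d\nu+\sum_{\Pi:\,w>\theta}w,\qquad\widetilde V=\sum_{\Pi:\,w>\theta}w\zeta.$$
Since $F\ge a$ and $|\widetilde V/\widetilde F|^2\le\sum_{w>\theta}|\zeta|^2$,
$$F|s^P-s^\Pi|^2\le\frac2a\Big(|V-\widetilde V|^2+(F-\widetilde F)^2\sum_{w>\theta}|\zeta|^2\Big).\tag{A.2}$$

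Fix $(t,y)$. The atoms with $w\le\theta$ are independent of those with $w>\theta$. By (A.1) and the Poisson variance formula, the second term in parentheses has mean at most
$$\frac\theta L\cdot\frac{d}{tL\theta}=\frac d{tL^2}.$$
The covariance of $V-\widetilde V$ has trace at most $\theta d/(tL)$, again by (A.1). Its mean is $\mathbb E_y[\zeta f(\iota)]$, where
$$f(u)=L^{-1}\,\mathrm{Leb}\{r\in[0,L]:r\ge u-\log\theta\}$$
is $1/L$-Lipschitz. Cauchy–Schwarz in each unit direction gives
$$|\mathbb E_y[\zeta f(\iota)]|^2\le\frac{\mathrm{Var}_y(\iota)}{tL^2}.$$
The average of $\mathrm{Var}_y(\iota)$ over $y\sim G_t$ is at most $d$. Integrating (A.2) and using $Z\ge a$, the error of the teacher $s^\Pi$ satisfies
$$\mathbb E\epsilon_1\le\frac{2\Lambda}{a^2}\Big(\frac{\theta d}L+\frac{2d}{L^2}\Big)=6400\Big(\theta+\frac2L\Big)\le0.013\,\epsilon.$$

**Step 3: separation and terminal mismatch.** Let $E$ be the set of $y$ for which some atom has $w>1$ at time $t_0$. By (A.1), $\mathbb E\,G_{t_0}(E)\le1/L$. Considering each atom's own weight and applying Chebyshev's inequality,
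$$\mathbb E\,\mu_{t_0}(E^c)\le\Pr(\iota\le L)\le d/L^2\le8/L.$$
The total mass of $\mu$ has mean $1$ and variance at most $1/L$. So, with probability at least $0.99$,
$$G_{t_0}(E)\le0.01,\qquad\mu_{t_0}(E^c)\le0.01,\qquad Z\ge1.$$
On this event $P_{t_0}(E)\ge0.94$, and hence $\mathrm{TV}(G_{t_0},P_{t_0})\ge0.9$.

Next, $dv/T\le\epsilon/C_0$ and $\mathbb E\mu=G$. By (2.2), $\kappa_T(G)\le\epsilon$ and $\mathbb E\kappa_T(P)\le11\epsilon/C_0$. Thus, with probability at least $0.9$, the separation holds together with $\epsilon_1<\epsilon$ and $\kappa_T(P)\le\epsilon$.

**Step 4: changing the intensity.** Let $J(\Pi)$ be the objective of $G$ against the teacher $s^\Pi$. It is finite because $s^\Pi$ has linear growth, uniformly in $t$. Let $\Pi'$ be a Poisson process with intensity $M\nu$. The formula for $s^{\Pi'}$ still uses $\nu$ in its deterministic term.

Condition on $X_0$ and $(t_i,\xi_i)_i$. Let $S$ be the set of pairs $(x,r)$ having $w>\theta$ at some $(t_i,Y_i)$. By (A.1), $\nu(S)\le k/(L\theta)=1/M$.

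The loss is a nonnegative function of the configuration inside $S$, and it vanishes on the empty configuration. On a configuration with $j\ge1$ points, the law of $\Pi'\cap S$ has density
$$M^je^{-(M-1)\nu(S)}\ge M/e$$
with respect to the law of $\Pi\cap S$. Consequently,
$$\mathbb EJ(\Pi')\ge(M/e)\,\mathbb EJ(\Pi).\tag{A.3}$$

By Markov's inequality, we can fix a realization $\Pi$ that satisfies Step 3 and whose value of $J$ is at most twice the mean. If $J(\Pi)=0$, take the teacher $s^\Pi$ and $Q^{\rm good}=P$, and we are done. Otherwise, since $2e<6$, (A.3) gives a realization $\Pi'$ with
$$\eta J(\Pi')>\frac{\eta M}6J(\Pi)=J(\Pi).$$
This also holds if the means in (A.3) are infinite.

**Step 5: joining the two teachers.** For $D>0$, define
$$Q^{\rm good}=(1-\eta)P+\eta\,\mathcal N(De_1,vI),\qquad s_t^\phi(y)=\begin{cases}s_t^\Pi(y),&y_1\le D/2,\\ s_t^{\Pi'}(y-De_1),&y_1>D/2.\end{cases}$$
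Since $D\le2|y|$ on the second half-space, the teacher has linear growth uniformly in $D$. Let $D\to\infty$. By dominated convergence, its error tends to that of $s^\Pi$, and $\mathcal L(G)\to J(\Pi)$.

For fixed $(t,y)$, eventually $s_t^\phi(y+De_1)=s_t^{\Pi'}(y)$. Also, the score of $Q^{\rm good}_t$ at $y+De_1$ tends to $s_t^G(y)$, because $p_t$ and $\nabla p_t$ vanish at infinity. Keeping only the outlying component, continuity of $\ell$ and Fatou's lemma give
$$\liminf_{D\to\infty}\mathcal L(Q^{\rm good})\ge\eta J(\Pi')>J(\Pi).$$
Any sufficiently large $D$ proves the theorem. □

### A.2 Proof of Corollary 3.4

Take $\epsilon=1/(30A)$. If $\eta>1$, then $A\ge d\Lambda/(30C_0k)$ and the claim follows from $B\ge1$. Otherwise apply (3.1) to the two students of Theorem 3.3, with $\widehat Q=Q^{\rm bad}$. By (2.2),
$$0.4\le B\eta+3A\epsilon+0.1.$$
Hence $B\eta\ge1/5$, which is the claim. □

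## B Proof of Lemma 3.5

**Step 1: averaging over the sampled times.** Define
$$\Phi=\int_{t_0}^T\min\{|s_t^\psi-s_t^\phi|^2(X_t),\ \tau/t\}\,dt.$$
Given the path, the scaled sum in (3.2) has mean $\Phi$. It consists of independent terms $V_i\in[0,b]$. By convexity,
$$\mathbb Ee^{-V_i/b}\le\exp\big(-(1-e^{-1})\,\mathbb EV_i/b\big).$$
Combine this with $\min\{x,b\}\ge b(1-e^{-x/b})$ for a lower bound, and use Jensen's inequality for an upper bound:
$$\tfrac13\,\mathbb E_Q\min\{\Phi,b\}\le\mathcal L^{\rm clip}(Q)\le\mathbb E_Q\min\{\Phi,b\}.\tag{B.1}$$

**Step 2: a bounded martingale.** Let $\mathbb P,\mathbb Q$ be the laws of $(X_t)_{t\in[t_0,T]}$ started from $P,Q$, and let $\mathbb M=(\mathbb P+\mathbb Q)/2$. Set
$$u_t=\frac{q_t-p_t}{q_t+p_t},\qquad U_t=u_t(X_t),\qquad\chi_t=\mathbb E_{\mathbb M}U_t^2,\qquad\Delta_t=(s_t^Q-s_t^P)(X_t).$$
Then $H^2(Q_t,P_t)\le\chi_t\le2H^2(Q_t,P_t)$, and $\nabla u_t(X_t)=\frac12(1-U_t^2)\Delta_t$.

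Let $\mathcal F_t$ be generated by $(X_s)_{s\in[t,T]}$. By the Markov property, $\mathbb Q$ and $\mathbb P$ have densities $1+U_t$ and $1-U_t$ with respect to $\mathbb M$ on $\mathcal F_t$. Thus $U$ is a bounded continuous $\mathbb M$-martingale as $t$ decreases.

Its quadratic variation over $[t,T]$ is $\int_t^T|\nabla u_s(X_s)|^2ds$. This follows from Itô's formula in forward time, since quadratic variation does not depend on the direction of time.

**Step 3: proof of (3.3).** Put $I_t=\int_t^T|\Delta_s|^2ds$. Moving down from $T$, let $\sigma$ be the first time that $|U_t|\ge1/2$ or $I_t=1$. Set $\sigma=t_0$ if neither occurs. In every case $U_{t_0}^2\le4U_\sigma^2+I_\sigma$, so optional stopping gives
$$\chi_{t_0}\le4\chi_T+2\,\mathbb E_{\mathbb M}I_\sigma.\tag{B.2}$$
Pointwise along the path,
$$|\Delta_t|^2\le3|s^Q-s^\psi|^2+3\min\{|s^\psi-s^\phi|^2,\tau/t\}+3|s^\phi-s^P|^2+4\sum_{R\in\{P,Q\}}|s^R|^2\mathbf 1_{t|s^R|^2>\tau/4}.$$
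The first three terms cover the case $|\Delta_t|^2\le\tau/t$, and the last covers the other case. Integrate over $[\sigma,T]$. Since $I_\sigma\le1$, the second integral may be replaced by its minimum with $1$.

Each resulting term is $\mathcal F_\sigma$-measurable and vanishes on $\{\sigma=T\}$. On $\{\sigma<T\}$ we have $|U_\sigma|\le1/2$. So the $\mathbb M$-expectation of each term is at most twice its expectation under either $\mathbb P$ or $\mathbb Q$.

For the last term, (2.1) gives $\sqrt t\,s_t^R(X_t)=-\mathbb E[\xi\mid X_t]$ with $\xi=W_t/\sqrt t$. We also have $x\mathbf 1_{x>\tau/4}\le8e^{x/4-\tau/32}$. By Jensen's inequality,
$$\mathbb E_{R_t}\big[t|s_t^R|^2\mathbf 1_{t|s_t^R|^2>\tau/4}\big]\le8\cdot2^{d/2}e^{-\tau/32}\le8e^{-\tau/64}.$$
Therefore
$$\mathbb E_{\mathbb M}I_\sigma\le6\epsilon_3+6\,\mathbb E_Q\min\{\Phi,1\}+6\epsilon_1+128\Lambda e^{-\tau/64}.$$
Together with (B.1) and (B.2), this proves (3.3).

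**Step 4: proof of (3.4).** Let $E=\{\sup_t|U_t|\ge1/2\}$. Doob's inequality gives $\mathbb Q(E)\le2\mathbb M(E)\le8\chi_{t_0}$. On $E^c$,
$$d\mathbb Q\le\tfrac32\,d\mathbb M,\qquad d\mathbb Q\le3\,d\mathbb P,\qquad|\Delta_t|^2\le\tfrac{64}9|\nabla u_t(X_t)|^2.$$
The expected total quadratic variation is at most $\chi_{t_0}$. Splitting $s^\psi-s^\phi$ through $s^Q$ and $s^P$ gives
$$\mathbb E_Q[\Phi\mathbf 1_{E^c}]\le3\epsilon_3+32\chi_{t_0}+9\epsilon_1.$$
By (B.1), $\mathcal L^{\rm clip}(Q)\le(8b+32)\chi_{t_0}+9\epsilon_1+3\epsilon_3$, which implies (3.4). □

## C Proofs for Exact Teachers

### C.1 Hiding One Bit

Consider a code $\mathcal C\subset\{\pm1\}^m$ of even size. Give it a uniformly random labeling $z:\mathcal C\to\{\pm1\}$ with equally many words of each label. For a uniform word $x$, observe $Y=\sqrt\gamma\,x+\xi$. Let $\beta$ be the posterior mean of $z(x)$ given $Y$ and the labeling. Expectations $\mathbb E_\gamma$ include the labeling.

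**Lemma C.1.** There is an absolute $\gamma_*\in(0,1/2)$ such that, for all large $m$ and $\gamma_\pm=\gamma_*\pm C\sqrt{\log m/m}$, some code satisfies:

1. $\mathbb E_\gamma\beta^2\le m^{-3}$ for $\gamma\le\gamma_-$;
2. $\mathbb E_\gamma(1-\beta^2)\le4m^{-3}$ for $\gamma\ge\gamma_+$;
3. $\int_0^\infty\Gamma(\gamma)\,d\gamma\le256/m$, where $\Gamma(\gamma)=\mathbb E_\gamma[\beta^2\sqrt{1-\beta^2}]$.

*Proof.* **Step 1: the decoding window.** Draw $N=2\lceil e^{m/20}\rceil$ independent uniform words. By Hoeffding's inequality, all pairwise inner products are at most $m/2$, except with probability at most $N^2e^{-m/8}=o(1)$.

Let $I(\gamma)$ be the mutual information of one uniform sign through this channel. Its derivative is half the minimum mean-square error (Guo et al., 2005), so it is continuous and positive. Define $\gamma_*$ by $I(\gamma_*)=1/20$. At $\gamma=1/2$ the sign of the output errs with probability below $1/4$. This gives $I(1/2)>0.13$, so $\gamma_*<1/2$.

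Let $e^{\iota_j}$ be the likelihood ratio of word $j$ relative to the output law of independent uniform signs. For the transmitted word, write $\iota$ for this log ratio and $w$ for its posterior weight. Then $\iota$ is distributed as
$$\sum_{i=1}^m\log\frac{2}{1+e^{-2\gamma-2\sqrt\gamma\,\xi_i}}.$$
It has mean $mI(\gamma)$ and is $2\sqrt{\gamma m}$-Lipschitz in $\xi$. For large $C$, Gaussian concentration gives
$$\Pr_{\gamma_-}(e^\iota>Nm^{-4})\le m^{-4},\qquad\Pr_{\gamma_+}(e^\iota<Nm^4)\le m^{-4}.$$

Given the code, $f=N^{-1}\sum_je^{\iota_j}$ is the density of $Y$ relative to the reference output law, so $\mathbb E[1/f]=1$. Since $w=e^\iota/(Nf)$, we obtain $\mathbb E_{\gamma_-}w\le2m^{-4}$.

Each other word's likelihood ratio has mean one given the transmitted word and $Y$. Hence
$$\mathbb E_{\gamma_+}(1-w)\le\mathbb E_{\gamma_+}\min\{1,Ne^{-\iota}\}\le2m^{-4}.$$
By Markov's inequality, we can fix a code with the inner-product property for which both expectations are at most $m^{-3}$.

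**Step 2: duration of partial knowledge.** Couple all values of $\gamma$ through the observation process $\gamma x+W_\gamma$. The posterior weights $w_x$ are martingales. Bayes' rule and Itô's formula give
$$dw_x=w_x\langle x-\bar x,d\widetilde W_\gamma\rangle,$$
where $\bar x=\sum_xw_xx$ and $\widetilde W$ is the innovation Brownian motion. In particular, $\mathbb E_\gamma w=\mathbb E_\gamma\sum_xw_x^2$ is nondecreasing in $\gamma$.

The inner-product property gives $\langle x,x-\bar x\rangle\ge(1-w_x)m/2$. Thus $|x-\bar x|^2\ge(1-w_x)^2m/4$. The process $\sum_x(1-\sqrt{1-w_x})$ takes values in $[0,1]$ and has drift
$$\frac18\sum_x(1-w_x)^{-3/2}w_x^2|x-\bar x|^2\ge\frac m{32}\sum_xw_x^2\sqrt{1-w_x}.$$
Localizing and taking expectations yields
$$\int_0^\infty\mathbb E_\gamma\sum_xw_x^2\sqrt{1-w_x}\,d\gamma\le\frac{32}m.\tag{C.1}$$

**Step 3: the labels.** The weights do not depend on the labeling, and $\beta=\sum_xw_xz(x)$. Distinct labels are negatively correlated, so $\mathbb E_z\beta^2\le\sum_xw_x^2$. For every labeling,
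$$1-\beta^2\le4(1-w_{\max})\le4\Big(1-\sum_xw_x^2\Big).$$
With the monotonicity from Step 2, these bounds prove claims 1 and 2.

Use the first bound when $w_{\max}\le1/2$ and the second otherwise. This gives
$$\mathbb E_z\big[\beta^2\sqrt{1-\beta^2}\big]\le8\sum_xw_x^2\sqrt{1-w_x}.$$
Claim 3 follows from (C.1). □

### C.2 Proof of Theorem 3.7

Set $m=\lfloor d^{2/3}/\log d\rfloor$, $n=\lfloor d/m\rfloor$, and $h=10\log d$. We use $n$ blocks of length $m$ and set any remaining coordinates to zero.

**Step 1: the random pair.** Take the code and random labeling of Lemma C.1. Independently draw $r$ uniformly from $[n/5,2n/5]$ and $\alpha^2$ uniformly from $[1/2,1]$. Put $N_0=\lceil e^r\rceil$, and draw independent uniform strings $Z^1,\dots,Z^{20N_0}\in\{\pm1\}^n$.

To sample from $Q$, pick one of the first $N_0$ strings uniformly. In each block, independently choose a uniform codeword with the label that the string prescribes. Concatenate these words into $x$ and output $\alpha x$. Define $P$ in the same way from all $20N_0$ strings.

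Observing the output at noise level $t$ is equivalent to observing $Y=\sqrt\gamma\,x+\xi$ with $\gamma=\alpha^2/t$. Let $\mathcal D$ be the event that the posterior means of $x$ under $P$ and $Q$ differ by more than $d^{-2}$, when $Y$ is drawn from the student $Q$. By (2.1) and $\alpha\le1$, it contains the event in (3.5).

Fix $\gamma$ and average over the rest of the construction. By symmetry, we may assume that the selected string is $Z=Z^1$. Given the labeling, $(Z,x,Y)$ then has the *reference law*, in which the blocks are independent uniform codewords. It is independent of $r$ and of the other strings. Conditional expectations below also condition on the labeling and $r$.

Let $\beta_i$ be the reference posterior mean of $Z_i$. The likelihood ratio of a string $z$ is $L_z=\prod_i(1+z_i\beta_i)$. Define
$$S=\sum_i\log(1+\beta_i^2),\qquad S'=\log L_Z.$$
Let $\mu_z=\mathbb E[x\mid Y,Z=z]$ and $\mu=\mathbb E[x\mid Y]$ under the reference law. Both have norm at most $\sqrt d$. For $N\in\{N_0,20N_0\}$, the posterior mean from the first $N$ strings is $\mu+V/F$, where
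$$F=\frac1N\sum_{j\le N}L_{Z^j},\qquad V=\frac1N\sum_{j\le N}L_{Z^j}(\mu_{Z^j}-\mu).$$

**Step 2: agreement away from the threshold.** Given $Y$, the terms with $j\ge2$ are independent and satisfy
$$\mathbb EL_{Z^j}=1,\qquad\mathbb EL_{Z^j}^2=e^S,\qquad\mathbb E[L_{Z^j}(\mu_{Z^j}-\mu)]=0.$$
The selected string satisfies $\mathbb E[L_Z\mid Y]=e^S\ge1$.

Suppose first that $S\le r-h$, so that $e^S/N\le d^{-10}$. Bound the first term by its mean and the remaining sum by its variance:
$$\mathbb E[\,|F-1|\mid Y]\le3d^{-5},\qquad\mathbb E[\,|V|\mid Y]\le4d^{-9/2}.$$
By Markov's inequality, both posterior means are within $2d^{-3}$ of $\mu$, except with conditional probability $O(1/d)$.

Suppose next that $S'\ge r+h$. In either list, the total posterior weight of the indices $j\ge2$ is at most $e^{-S'}\sum_{j\ge2}L_{Z^j}$. Given $(Z,Y)$, this has mean at most $40d^{-10}$. So both posterior means are within $d^{-3}$ of $\mu_Z$, except with conditional probability $O(1/d)$.

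Combining the two cases,
$$\Pr_\gamma(\mathcal D)\le\Pr_\gamma(S'-h<r<S+h)+C/d.\tag{C.2}$$

**Step 3: probability of being near the threshold.** The conditional mean of one summand of $S-S'$ is
$$\log(1+\beta^2)-\frac{1+\beta}2\log(1+\beta)-\frac{1-\beta}2\log(1-\beta).$$
This function is continuous on $[-1,1]$ and is $O(\beta^2)$ near zero. It is $O(\delta\log(1/\delta))$ as $\delta=1-|\beta|\to0$. It is therefore at most $C\beta^2\sqrt{1-\beta^2}$.

Also $\mathbb E(S'-S)_+\le\mathbb Ee^{S'-S}=1$. It follows that
$$\mathbb E_\gamma(S-S')_+\le1+Cn\Gamma(\gamma).$$
The variable $r$ is independent of $(S,S')$ and has density $5/n$. Thus (C.2) gives
$$\Pr_\gamma(\mathcal D)\le C\Big(\frac{\log d}n+\Gamma(\gamma)\Big).\tag{C.3}$$

Outside the decoding window the probability is smaller:

- For $\gamma\le\gamma_-$, we have $\mathbb ES\le nm^{-3}$, whereas $r<S+h$ requires $S>1$.
- For $\gamma\ge\gamma_+$, we have $\mathbb E(1-Z_i\beta_i)=\mathbb E(1-\beta_i^2)\le4m^{-3}$. Except with probability $40nm^{-3}$, all $Z_i\beta_i\ge0.9$, and then $S'\ge n\log1.9>r+h$.

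Since $nm^{-3}=o(1/d)$, (C.2) gives $\Pr_\gamma(\mathcal D)\le C/d$ in both cases.

**Step 4: averaging over the scale.** For fixed $t$, the density of $\gamma=\alpha^2/t$ is at most $2/\gamma$. This is bounded by an absolute constant on $[\gamma_-,\gamma_+]$. By (C.3) and Lemma C.1, uniformly in $t\ge1$,
$$\Pr(\mathcal D)\le C\Big(\frac{\log d}n\sqrt{\frac{\log m}m}+\frac1m+\frac1d\Big)\le\frac{C\log d}{d^{2/3}}.$$
Integrate against $\omega$ and apply Markov's inequality. After enlarging $C$, (3.5) holds with probability at least $1/2$ over the construction.

**Step 5: separation.** At $t=1$ we have $\gamma\ge1/2\ge\gamma_+$. By Step 3, the estimate $\widehat Z=(\operatorname{sign}\beta_i)_i$ has expected error probability $o(1)$ under both $P$ and $Q$. Each of the last $19N_0$ strings appears among the first $N_0$ with probability at most $N_02^{-n}=o(1)$.

Apply Markov's inequality to these errors. With probability $1-o(1)$ over the construction, the event $\widehat Z\in\{Z^1,\dots,Z^{N_0}\}$ has $Q_1$-probability at least $0.99$ and $P_1$-probability at most $0.06$. Some realization satisfies this together with (3.5). □

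### C.3 Proof of Corollary 3.8

Rescale so that $t_0=1$. Define
$$\rho_-(\mathbf t)=\rho\big(\mathbf t,(1/(dt_i))_i\big),\qquad g(\mathbf t)=\rho\big(\mathbf t,(2\sqrt d/t_i)_i\big)-\rho_-(\mathbf t)\ge0.$$
Both functions are bounded. Define a probability measure by
$$\omega(E)=\frac1{k\,\mathbb Eg}\sum_{i=1}^k\mathbb E\big[g(\mathbf t)\mathbf 1_{t_i\in E}\big],$$
choosing $\omega$ arbitrarily if $\mathbb Eg=0$. Apply Theorem 3.7 in dimension $d-1$ to obtain $P',Q'$. Let $p=C'd^{-2/3}\log d\ge1/d$ bound the probability in (3.5). Put $\eta_0=2kp$, and choose the constant in the corollary so that $\eta=3kp$. Then $k\le d$.

With $D=\sqrt{32T\log(2d)}\ge4\sqrt d$, set
$$P=P'\otimes\delta_0,\qquad Q^{\rm bad}=Q'\otimes\delta_0,\qquad Q^{\rm good}=P'\otimes\big((1-\eta_0)\delta_{1/d}+\eta_0\delta_D\big).$$
Then $\mathrm{TV}(Q_1^{\rm good},P_1)\le\eta_0+1/d\le\eta$. The separation of $Q^{\rm bad}$ follows from Theorem 3.7, and the terminal bounds follow from (2.2).

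**Step 1: the bad student.** Its discrepancy never exceeds $2\sqrt d/t$. Outside the event in (3.5), the discrepancy is at most $1/(dt)$. Monotonicity, a union bound over the $k$ points, and the choice of $\omega$ give
$$\mathcal L(Q^{\rm bad})\le\mathbb E\rho_-+kp\,\mathbb Eg.$$

**Step 2: the good student.** By (2.1), its discrepancy is $1/t$ times the posterior mean of its last clean coordinate. This is always at least $1/(dt)$.

If the last noisy coordinate is at least $3D/4$, the posterior odds of $D$ are at least $\eta_0e^{D^2/(16T)}\ge1$. The discrepancy is then at least $D/(2t)\ge2\sqrt d/t$. Given $\mathbf t$ and a last clean coordinate equal to $D$, this happens at all $k$ points with probability at least $1-ke^{-D^2/(32T)}\ge1/2$. Therefore
$$\mathcal L(Q^{\rm good})\ge\mathbb E\rho_-+\frac{\eta_0}2\,\mathbb Eg\ge\mathcal L(Q^{\rm bad}).$$

Finally, if $T\ge10Ad$, then (3.1) and (2.2) give $0.4\le B\eta+0.1+0.1$. Hence $B\ge1/(5\eta)$. □
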